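\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.9in]{geometry}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Minimax Designs for One-Sided Bipartite Experiments\\ from Transaction Logs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Designs for marketplace experiments usually assume that the graph between buyers and sellers is known. A platform has only a finite log of transactions, and most of the links that carry interference may never appear in it. We determine, up to logarithmic factors, the minimax error for the total treatment effect over all designs and estimators built from such a log. Suppose there are $N$ buyers, $M$ sellers and $m$ transactions, and that some unknown partition into $K$ clusters contains all but a fraction $\eta$ of the interference. The minimax error is
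\[
K^{-1/2}+\eta+\sqrt{NM}/m+\big(\eta M/(mK)\big)^{1/4}.
\]
For the difference-in-means estimator, under the best possible design, the last term becomes $(\eta M/m)^{1/2}$. Consequently the effect can be estimated from a log that is too short, by a factor of up to about $K$, to find any good clustering. The optimal design surrounds a few focal buyers with buffers that hedge over all clusterings. We also give a polynomial-time version, and a rule for choosing the number of clusters from the log.
\end{abstract}

\section{Introduction}

Treating one buyer in a marketplace changes the prices and the stock that other buyers face. This is a form of \emph{interference}, and it biases the usual comparison of treated and control units. Brennan, Mirrokni and Pouget-Abadie \cite{bmp} model it with a weighted bipartite graph. The \emph{experimental units}, which we call buyers, are treated and measured. They affect each other only through the \emph{interference units}, which we call sellers. That work shows that the bias of a cluster-randomized design is governed by a cut in the two-hop graph between buyers, and recommends minimizing this cut.

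The guarantee assumes that the graph is known. In practice it is estimated from past transactions, and the two-hop structure makes this difficult. Two buyers influence each other if they share a seller, but the log shows the link only if both were recorded at that seller. When sellers are numerous, as with search queries or listings, or when the log is subsampled, almost every link is missing. Section 5.3 of \cite{bmp} warns that a design fitted to one random draw of the edges may fail when interference follows the latent graph, but does not analyze the problem.

In this work we determine how much history an experiment needs. We impose no block model on the latent graph. We assume only that some partition into $K$ equal clusters cuts at most a fraction $\eta$ of the two-hop weight. With $N$ buyers, $M$ sellers and a log of size $m$, the optimal worst-case errors are as follows, up to logarithmic factors.
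\begin{center}
\begin{tabular}{lll}
\toprule
Information & Estimator & Error under the best design\\
\midrule
latent graph & any & $K^{-1/2}+\eta$\\
log & difference in means & $K^{-1/2}+\eta+\sqrt{NM}/m+(\eta M/m)^{1/2}$\\
log & any & $K^{-1/2}+\eta+\sqrt{NM}/m+(\eta M/(mK))^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
The second line is attained by applying the method of \cite{bmp} to the raw log. The third line, our main result, needs a new design. When $K\to\infty$ and $\eta\to0$, clustering and comparing means requires about $\sqrt{NM}+\eta M$ transactions for consistency, whereas about $\sqrt{NM}+\eta M/K$ are necessary and sufficient in general. Learning a good clustering is therefore polynomially harder than the estimation problem it is meant to solve.

\subsection{Related work}

Cluster randomization on a known graph is studied in \cite{ugander,eckles,causalclust}, and on bipartite graphs in \cite{rolnick,harshaw,bmp}. Minimax theory over all designs and estimators is recent. Kandiros, Harshaw and S\"avje \cite{khs} bound the minimax risk on a known network. Karwa and Airoldi \cite{ka} treat known exposure mappings, and also designs chosen with no knowledge of cluster memberships. We study the intermediate case of a sampled graph, where the question is the size of the sample.

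Several works allow imperfect network data. Yu et al.\ \cite{yu} dispense with the graph when outcomes are additive and their baseline mean is known. Li, Sussman and Kolaczyk \cite{lsk} correct estimators for noisy edges. Viviano \cite{viviano} and Reeves et al.\ \cite{reeves} design experiments from partial network data using a model of network formation. To our knowledge, no earlier work gives matching upper and lower bounds on the amount of graph data needed to estimate the total effect.

Our tools have several sources. Measuring focal units whose neighbors copy their treatment is the idea of ego-cluster designs \cite{ego,liu}, which take the neighbors as known. We learn them by multiplicative updates in the style of Littlestone \cite{winnow}, stopped at a random time as in \cite{hw}. The efficient version uses Christiano's log-determinant regularizer \cite{christiano}. The scale $\sqrt{NM}$ is known from community detection in the bipartite block model \cite{fpv,fp}. The term $(\eta M/m)^{1/2}$ parallels the price of tolerance in distribution testing \cite{cjkl}, and our lower bounds use moment matching as in \cite{wy,cjkl}.

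\section{Models and estimators}

There are $N$ buyers and $M$ sellers. A \emph{market} is a matrix of weights $w_{is}\ge0$, with row sums $w_{i\cdot}$ and column sums $w_{\cdot s}$. An assignment is a vector $z\in\{-1,1\}^N$, and $Y_i(z)$ is the potential outcome of buyer $i$. The estimand is the average total treatment effect
\[
\tau=\frac1N\sum_i\big(Y_i(\one)-Y_i(-\one)\big).
\]
Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants, and $0/0=0$.

\subsection{The exposure model}

We use the exposure mapping of \cite{bmp}. Each seller averages the assignments of its buyers, and each buyer averages the results over its sellers:
\[
e_i(z)=\sum_jF_{ij}z_j,\qquad F_{ij}=\sum_s\frac{w_{is}}{w_{i\cdot}}\,\frac{w_{js}}{w_{\cdot s}} .
\]
The matrix $F$ is the \emph{folded graph}. Its rows sum to one, so
\begin{equation}\label{eq:gap}
|z_i-e_i(z)|=2\sum_jF_{ij}\one\{z_j\ne z_i\}.
\end{equation}
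For a partition $\cC$ of the buyers, let $\cC(i)$ be the cluster of $i$. The objective of \cite{bmp} is $\cH(\cC)=\sum_i\sum_{j\notin\cC(i)}F_{ij}$. A \emph{balanced $K$-clustering} has $K$ clusters of size $N/K$.

\subsection{The potential outcome model}

Potential outcomes are fixed and unknown. We call them \emph{admissible} for $w$ if
\begin{equation}\label{eq:adm}
\frac1N\sum_iY_i(\pm\one)^2\le1,\qquad |Y_i(z)-Y_i(z_i\one)|\le|z_i-e_i(z)|\quad\text{for all }i,z .
\end{equation}
After rescaling, this covers the linear, Lipschitz and $\Delta$-neighborhood models of \cite{bmp}. Our upper bounds hold for all admissible outcomes. Our lower bounds use only the linear model $Y_i=\alpha_i+\beta_iz_i+\gamma_ie_i$ with $|\gamma_i|\le1$, so assuming linearity does not improve the rates.

\subsection{The observation model}

The experimenter does not see $w$, but sees a \emph{log} of independent counts $X_{is}\sim\Poi(w_{is})$. Thus $w_{is}$ is the expected number of recorded transactions between $i$ and $s$. The log contains no outcomes.

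We assume $w_{i\cdot}\ge r$ for all $i$, for a known $r\ge1$, and put $m=rN$. Some buyers may be far more active than others. In our lower bounds the expected size of the log is of order $m$. Define
\[
\cW=\{w:\ w_{i\cdot}\ge r\text{ for all }i,\ \text{and }\cH(\cC^*)\le\eta N\text{ for some balanced $K$-clustering }\cC^*\}.
\]
Our standing assumptions are $\eta\in[0,1]$, $K\ge2$, $K^2\mid N$ and $M\ge2N$. The upper bounds need only $K\mid N$. They also apply to markets with fewer sellers, since columns of $w$ may be zero.

\subsection{Estimators}

A \emph{design} is a randomized map from the log to an assignment $Z$. An \emph{estimator} may use the log, the randomness of the design and the outcomes $Y_i(Z)$. The minimax error is
\[
R=\inf_{\text{design, estimator}}\ \sup_{w\in\cW,\ Y\text{ admissible}}\E|\widehat\tau-\tau| ,
\]
where the expectation is over the log and the design. We write $R_{DIM}$ for the same quantity when the estimator must be $\widehat\tau_{DIM}$, the mean outcome of treated buyers minus that of control buyers. The design is still arbitrary, provided both arms are nonempty.

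\section{Experimental design}

\subsection{The difference in means needs a long log}

Let $\widehat\cH$ be the objective $\cH$ computed with $X$ in place of $w$. The \emph{plug-in design} minimizes $\widehat\cH$ over balanced $K$-clusterings and treats $\lfloor K/2\rfloor$ uniformly chosen clusters. Our first result says that no design does much better for the difference in means.

\begin{theorem}\label{thm:dim}
We have
\[
\min\Big\{1,\ \frac1{\sqrt K}+\eta+\frac{\sqrt{NM}}m+\sqrt{\frac{\eta M}{m\log m}}\Big\}
\ \lesssim\ R_{DIM}\ \lesssim\
\frac1{\sqrt K}+\eta+\frac{\sqrt{NM}}m+\sqrt{\frac{\eta M}{m}} .
\]
The plug-in design attains the upper bound.
\end{theorem}

If $M=O(N)$, the bound is $O(K^{-1/2}+\eta+1/r)$. A moderate number of transactions per buyer then suffices, however dense the latent graph is.

If $\eta M\ge m\log m$, every design leaves the difference in means with error bounded away from zero. For large $K$ it follows, by \eqref{eq:cluster} below, that every clustering algorithm cuts a constant fraction of the folded weight in expectation on some market in $\cW$. The reason is that a few busy sellers of total weight $\eta$ can produce as many observed links as a long tail of quiet sellers that carries much more weight. The log does not reveal which links stand for the tail.

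\subsection{The hedged focal design}

The new design does not commit to one clustering. It has two components. The first turns the log into a sample of links.

\begin{definition}[Sampled pairs]\label{def:pairs}
Label each transaction, independently and uniformly, as a \emph{counter}, a \emph{probe} or a \emph{partner}. Let $c_i$ be the number of counters of buyer $i$. Keep each probe of $i$ independently with probability $q_i=\min\{1,r/(1+c_i)\}$. At each seller, join the kept probes to the partners by a uniformly random maximum matching. A probe of $i$ matched to a partner of $j$ gives the pair $(i,j)$. Each pair receives an independent uniform time stamp in $[0,1]$.
\end{definition}

The second turns scores $\pi_{ij}$, which measure how plausible it is that $j$ affects $i$, into an assignment.

\begin{definition}[Focal assignment]\label{def:focal}
Let $\cC$ be a balanced $K$-clustering, let $k\le K$ be a positive even integer, and let $\pi\in[0,1]^{N\times N}$ have column sums at most $N/K$. Draw $k$ clusters in random order without replacement, and draw one uniform \emph{focal buyer} from each. Call these $I_1,\dots,I_k$. Treat the first $k/2$ and assign the others to control. A buyer in a drawn cluster copies the focal buyer of that cluster. Every other buyer $j$ copies a focal buyer that maximizes $\pi_{I_aj}$. The estimator is
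\[
\widehat\tau_{F}=\frac2k\sum_{a=1}^kZ_{I_a}Y_{I_a}(Z).
\]
\end{definition}

Given $k$, put $\theta=4k/K$ and $f(x)=\min\{1,\theta/x\}$, with $f(0)=1$. For $h\ge0$, let $k(h)$ be the largest even integer not exceeding $\max\{2,\min\{K,\sqrt{Km/(hM)}\}\}$, where the square root is infinite if $h=0$.

\begin{definition}[Hedged focal design]\label{def:hedge}
Split the transactions into two halves by fair coins.
\begin{enumerate}
\item On the first half, find a balanced $K$-clustering $\widehat\cC$ that minimizes $\widehat\cH$. Set $h=\widehat\cH(\widehat\cC)/N$ and $k=k(h)$.
\item Sample pairs from the second half, using $r/2$ in place of $r$. Give every balanced $K$-clustering weight one. Let $\pi^t_{ij}$ be the fraction of the total weight, just before time $t$, on clusterings that put $i$ and $j$ together. When a pair $(i,j)$ with $j\notin\widehat\cC(i)$ arrives at time $t$, multiply the weights of those clusterings by $1+f(\pi^t_{ij})$.
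\item Draw $t$ uniformly from $[0,1]$ and run the focal assignment with $(\widehat\cC,k,\pi^t)$.
\end{enumerate}
\end{definition}

The design does not need to know $\eta$.

\begin{theorem}\label{thm:main}
We have
\[
\min\Big\{1,\ \frac1{\sqrt K}+\eta+\frac{\sqrt{NM}}m+\Big(\frac{\eta M}{mK\log m}\Big)^{1/4}\Big\}
\ \lesssim\ R\ \lesssim\
\frac1{\sqrt K}+\eta+\frac{\sqrt{NM\log K}}m+\Big(\frac{\eta M}{mK}\Big)^{1/4}.
\]
The upper bound is attained by the hedged focal design if $M\ge N\log K$, and by the plug-in design otherwise.
\end{theorem}

\textbf{A graphical interpretation.} The log may be equally consistent with several incompatible clusterings, and no assignment can respect all of them for all buyers. A single buyer, however, can be given the same treatment as all its plausible clusters, since each has only $N/K$ members. Step 2 finds these clusters. It raises weights and never lowers them. A misleading link therefore costs the true clustering very little: it increases the total weight by a factor of at most $1+\theta$.

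\textbf{A statistical interpretation.} Protecting $k$ buyers multiplies the bias term $(\eta M/m)^{1/2}$ of Theorem \ref{thm:dim} by about $(k/K)^{1/2}$, and raises the standard error to $k^{-1/2}$. Balancing the two gives the fourth root, which is the geometric mean of that bias term and $K^{-1/2}$. The lower bound hides the true clustering among about $K/k$ indistinguishable ones, and shows that no design or estimator achieves a better trade.

For example, take $K=N^{1/2}$, $M=N^2$, $m=N^{7/4}$ and $\eta=N^{-1/8}$. The difference in means is inconsistent under every design, while the hedged focal design has error $O(N^{-3/32})$.

\section{Robustness}

\subsection{An unknown number of clusters}

The choice of $K$ is left open in \cite{bmp}. For a known graph it is addressed in \cite{causalclust}. It can also be made from the log. For a balanced clustering with any number $|\cC|\ge2$ of clusters, let
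\[
\mathcal E(\cC)=|\cC|^{-1/2}+\frac{\cH(\cC)}N+\sqrt{\frac{\cH(\cC)}N\cdot\frac Mm},
\]
and let $\widehat{\mathcal E}$ be the same expression with $\widehat\cH$.

\begin{theorem}\label{thm:adapt}
Randomize over the clusters of a minimizer of $\widehat{\mathcal E}$, as in the plug-in design. For every market with row sums at least $r$ and all admissible outcomes,
\[
\E|\widehat\tau_{DIM}-\tau|\lesssim\min_\cC\mathcal E(\cC)+\sqrt{NM}/m .
\]
\end{theorem}

\subsection{Limited computation}

Definition \ref{def:hedge} takes exponential time. A semidefinite relaxation keeps a polynomial advantage over the difference in means, and needs no graph partitioning.

\begin{theorem}\label{thm:poly}
Suppose $m\le M$. There is a focal design, computable in time polynomial in $N$ and the size of the log, such that for all $w\in\cW$ and all admissible outcomes,
\[
\E|\widehat\tau_F-\tau|\lesssim\eta+\Big(\frac M{mK}\Big)^{1/4}+\Big(\frac{NM^2}{m^3}\Big)^{1/4}.
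\]
\end{theorem}

In the example above this is $O(N^{-1/16})$. We do not know whether the full rate of Theorem \ref{thm:main} is attainable in polynomial time. The exact logarithmic factors, and the lower bounds for $K>\sqrt N$ or $M<2N$, also remain open.

\begin{thebibliography}{99}\small
\bibitem{bmp} J. Brennan, V. Mirrokni, J. Pouget-Abadie. Cluster randomized designs for one-sided bipartite experiments. NeurIPS, 2022. arXiv:2210.16415.
\bibitem{cjkl} C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT, 2022.
\bibitem{christiano} P. Christiano. Online local learning via semidefinite programming. STOC, 2014.
\bibitem{eckles} D. Eckles, B. Karrer, J. Ugander. Design and analysis of experiments in networks: reducing bias from interference. \emph{J. Causal Inference}, 2017.
\bibitem{fpv} V. Feldman, W. Perkins, S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. NeurIPS, 2015.
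\bibitem{fp} L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. COLT, 2016.
\bibitem{harshaw} C. Harshaw, F. S\"avje, D. Eisenstat, V. Mirrokni, J. Pouget-Abadie. Design and analysis of bipartite experiments under a linear exposure-response model. \emph{Electron. J. Statist.}, 2023.
\bibitem{hw} D. Helmbold, M. Warmuth. On weak learning. \emph{J. Comput. System Sci.}, 1995.
\bibitem{khs} V. Kandiros, C. Harshaw, F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem{ka} V. Karwa, E. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem{lp} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lsk} W. Li, D. Sussman, E. Kolaczyk. Causal inference under network interference with noise. Preprint, 2021.
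\bibitem{winnow} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
\bibitem{liu} X. Liu, F. Hu, J. Zhang. Estimating treatment and spillover effects with the ego-cluster experimental design. arXiv:2605.00534, 2026.
\bibitem{reeves} S. W. Reeves, S. Lubold, A. Chandrasekhar, T. McCormick. Model-based inference and experimental design for interference using partial network data. Preprint, 2024.
\bibitem{rolnick} D. Rolnick, K. Aydin, J. Pouget-Abadie, S. Kamali, V. Mirrokni, A. Najmi. Randomized experimental design via geographic clustering. KDD, 2019.
\bibitem{ego} G. Saint-Jacques, M. Varshney, J. Simpson, Y. Xu. Using ego-clusters to measure network effects at LinkedIn. Preprint, 2019.
\bibitem{ss} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{ugander} J. Ugander, B. Karrer, L. Backstrom, J. Kleinberg. Graph cluster randomization: network exposure to multiple universes. KDD, 2013.
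\bibitem{viviano} D. Viviano. Experimental design under network interference. arXiv:2003.08421, 2020.
\bibitem{causalclust} D. Viviano, L. Lei, G. Imbens, B. Karrer, O. Schrijvers, L. Shi. Causal clustering: design of cluster experiments under network interference. arXiv:2310.14983, 2023.
\bibitem{wy} Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{yu} C. L. Yu, E. Airoldi, C. Borgs, J. Chayes. Estimating the total treatment effect in randomized experiments with unknown network structure. \emph{PNAS}, 2022.
\end{thebibliography}

\appendix

\section{Proofs of the upper bounds}

\subsection{Useful lemmas}

In this subsection $r>0$ is any lower bound on the row sums of $w$. Define a version of the folded graph that discounts quiet sellers,
\[
\widetilde F_{ij}=\sum_s\frac{w_{is}}{w_{i\cdot}}\,\frac{w_{js}}{w_{\cdot s}}\min\{1,w_{\cdot s}\},
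\]
and let $\widetilde\cH$ be its cut objective. For a matrix $A$ and a function $\phi:[N]^2\to[0,1]$, write $A[\phi]=\sum_{ij}A_{ij}\phi(i,j)$. Let $D_{ij}$ be the number of sampled pairs equal to $(i,j)$.

Condition on the counters in Definition \ref{def:pairs} and put $\kappa_i=q_iw_{i\cdot}/r$. By Poisson thinning, the numbers of kept probes and of partners at $s$ are independent Poisson variables with means $v_s=\sum_iq_iw_{is}/3$ and $w_{\cdot s}/3\ge v_s$. Their minimum $L_s$ is the number of pairs at $s$. Different sellers are independent. Given $L_s$, the pairs at $s$, listed in random order, are i.i.d.\ with the law $\mu_s$ defined by
\[
v_s\mu_s(i,j)=\frac{\kappa_ir}3\,\frac{w_{is}}{w_{i\cdot}}\,\frac{w_{js}}{w_{\cdot s}} .
\]
Sellers of weight zero are ignored. Set $\Lambda=\sum_sv_s\min\{1,w_{\cdot s}\}\mu_s$.

Since $c_i\sim\Poi(w_{i\cdot}/3)$, we have $\E\kappa_i\le w_{i\cdot}\E(1+c_i)^{-1}\le3$. The conditional mean of $L_s$ is at most $v_s\min\{1,w_{\cdot s}\}$. Hence, for fixed $\phi$,
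\begin{equation}\label{eq:count}
\E D[\phi]\le r\widetilde F[\phi].
\end{equation}
If $\kappa_i<1$ then $c_i>w_{i\cdot}-1$. This has probability at most $3/w_{i\cdot}$, by Chebyshev's inequality if $w_{i\cdot}\ge3$ and trivially otherwise. So $b=r\cdot\#\{i:\kappa_i<1\}$ has $\E b\le3N$. The rows of $F$ sum to one, so for every $\phi$,
\begin{equation}\label{eq:calib}
rF[\phi]\le3\sum_sv_s\mu_s[\phi]+b,\qquad r\widetilde F[\phi]\le3\Lambda[\phi]+b .
\end{equation}

The first lemma shows that no clustering can overfit the log by much.

\begin{lemma}[Uniform control of cuts]\label{lem:cuts}
There is a function $\Xi\ge0$ of $(X,w)$ with $\E\Xi\lesssim N$ such that, for all partitions $\cC$ simultaneously,
\[
r\widetilde\cH(\cC)\le90\,r\widehat\cH(\cC)+\Xi,\qquad r\cH(\cC)\le r\widetilde\cH(\cC)+\sqrt{Mr\widetilde\cH(\cC)} .
\]
For each fixed $\cC$, we also have $\E\widehat\cH(\cC)\le2\cH(\cC)$.
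\end{lemma}

\begin{proof}
Condition on the counters. Write each of the two Poisson variables at $s$ as a sum of $u=\lceil v_s\rceil$ i.i.d.\ parts. Then $L_s$ is at least the number of indices at which both parts are nonzero, which is $\Bin(u,p)$ for some $p$. Since $v_s/u\le1$ and $w_{\cdot s}/(3u)\ge\min\{1,w_{\cdot s}\}/3$,
\[
up\ge(1-e^{-1})(1-e^{-1/3})\,v_s\min\{1,w_{\cdot s}\}\ge v_s\min\{1,w_{\cdot s}\}/6 .
\]
For $\phi_z(i,j)=\one\{z_i\ne z_j\}$ this gives
\[
\E e^{-D[\phi_z]}=\prod_s\E\big(1-(1-e^{-1})\mu_s[\phi_z]\big)^{L_s}\le e^{-\Lambda[\phi_z]/10}.
\]
So $\Delta=\max_z(\Lambda[\phi_z]/10-D[\phi_z])\ge0$ satisfies $\E e^\Delta\le2^N$, and $\E\Delta\le N$.

Let $\phi_\cC$ be the indicator of pairs cut by $\cC$. It is twice the average of $\phi_z$ when the clusters receive independent fair signs. Hence $\Lambda[\phi_\cC]\le10D[\phi_\cC]+20\Delta$, and \eqref{eq:calib} gives
\begin{equation}\label{eq:unif}
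r\widetilde\cH(\cC)\le30D[\phi_\cC]+60\Delta+b .
\end{equation}

Now condition on $X$ instead. Fix a transaction of $i$ and a transaction of $j\ne i$, both at $s$. With probability $1/9$ the first is a probe and the second a partner. Given this and all other labels, they are matched with probability at most $r/((1+c_i)(1+c'))$, where $c'$ counts the other partners at $s$. Here $c_i\sim\Bin(X_{i\cdot}-1,1/3)$ and $c'\sim\Bin(X_{\cdot s}-2,1/3)$. By Cauchy--Schwarz and the bound $\E(1+\Bin(n,1/3))^{-2}\le18/((n+1)(n+2))$, the two transactions give the pair $(i,j)$ with probability at most $3r/(X_{i\cdot}X_{\cdot s})$. Thus $\E[D[\phi_\cC]\mid X]\le3r\widehat\cH(\cC)$. Taking conditional expectations in \eqref{eq:unif} proves the first claim, with $\Xi=\E[60\Delta+b\mid X]$.

For the second claim, let $a_s$ be the contribution of seller $s$ to $r\cH(\cC)$. Then $a_s\le w_{\cdot s}$ and $r\widetilde\cH(\cC)=\sum_sa_s\min\{1,w_{\cdot s}\}$. Sellers with $w_{\cdot s}\ge1$ contribute at most $r\widetilde\cH(\cC)$. Over the others, $\sum a_s\le(M\sum a_s^2)^{1/2}\le(M\sum a_sw_{\cdot s})^{1/2}$.

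For the last claim, let $i\ne j$. Poisson size-biasing, Cauchy--Schwarz and $\E(1+\Poi(\lambda))^{-2}\le2/\lambda^2$ give
\[
\E\frac{X_{is}X_{js}}{X_{i\cdot}X_{\cdot s}}=w_{is}w_{js}\,\E\frac1{(X_{i\cdot}+1)(X_{\cdot s}+2)}\le\frac{2w_{is}w_{js}}{w_{i\cdot}w_{\cdot s}}.\qedhere
\]
\end{proof}

The sampled pairs are not independent draws from $F$, because a seller can run out of partners. The next lemma shows that a small loss on the sequence of pairs still implies a small loss on the latent graph.

\begin{lemma}[From sampled pairs to the latent graph]\label{lem:online}
Let $\phi_t:[N]^2\to[0,1]$ be a function of the pairs with stamps before $t$. Let $G=\E\sum\phi_t(i,j)$, where the sum is over all sampled pairs $(i,j)$ and $t$ is the stamp of the pair. Then
\[
\E\int_0^1rF[\phi_t]\,dt\lesssim G+\sqrt{MG}+N .
\]
\end{lemma}

\begin{proof}
Condition on the counters, and let $p_s$ be the mass function of $L_s=\min\{U,V\}$, where $U$ and $V$ are the two Poisson variables at $s$. Then
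\[
p_s(y)=\P(U=y)\P(V\ge y)+\P(V=y)\P(U\ge y+1).
\]
A Poisson variable $W$ with mean $\lambda\ge v_s$ satisfies $(y+1)\P(W=y+1)\ge v_s\P(W=y)$ and $\P(W\ge x+1)\ge\frac{\lambda}{\lambda+x+1}\P(W\ge x)$. Applying these to both products gives
\[
(y+1)\,p_s(y+1)\ge\frac{v_s^2}{v_s+y+2}\,p_s(y).
\]

Put $\psi_s=\int_0^1\mu_s[\phi_t]\,dt\in[0,1]$. Given $L_s=y+1$, the stamped pairs at $s$ are i.i.d., and each is scored by a function of the other $y$ and of the pairs at other sellers. Their expected total score is therefore $(y+1)\E[\psi_s\mid L_s=y]$. Summing over $y$ and $s$, and averaging over the counters,
\[
G\ge\E\sum_s\frac{v_s^2\psi_s}{v_s+L_s+2}.
\]

Let $S=\E\sum_sv_s\psi_s$. Since $(x-v)_+\le x^2/(4v)$, we have $\E(L_s-2v_s)_+\le\E(\Poi(v_s)-2v_s)_+\le1/4$. By Cauchy--Schwarz,
\[
S^2\le G\cdot\E\sum_s(v_s+L_s+2)\psi_s\le G\,(3S+3M).
\]
So $S\le3G+\sqrt{3MG}$, and \eqref{eq:calib} finishes the proof.
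\end{proof}

\begin{lemma}[Error of a focal assignment]\label{lem:focal}
For fixed $(\cC,k,\pi)$ as in Definition \ref{def:focal} and admissible outcomes,
\[
\E|\widehat\tau_F-\tau|\le2\sqrt{2/k}+\frac4N\sum_i\sum_{j\notin\cC(i)}F_{ij}f(\pi_{ij})\le6 .
\]
\end{lemma}

\begin{proof}
Each $I_a$ is uniform on $[N]$. Clusters are drawn without replacement, so the values of any fixed vector at two focal buyers have nonpositive covariance. If every $Y_{I_a}(Z)$ is replaced by $Y_{I_a}(Z_{I_a}\one)$, each arm mean is therefore unbiased with variance at most $2/k$. By \eqref{eq:gap} and \eqref{eq:adm}, this replacement changes the estimator by at most $\frac4k\sum_a\sum_jF_{I_aj}\one\{Z_j\ne Z_{I_a}\}$.

Condition on $I_a=i$. Buyers in $\cC(i)$ copy $i$. A buyer $j\notin\cC(i)$ also copies $i$, unless another focal buyer lies in $\cC(j)\cup\{i':\pi_{i'j}\ge\pi_{ij}\}$. By the bound on column sums, this set has at most $2N/(K\pi_{ij})$ elements. Each other focal buyer is uniform on the at least $N/2$ buyers outside $\cC(i)$. A union bound gives $\P(Z_j\ne Z_i\mid I_a=i)\le f(\pi_{ij})$.
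\end{proof}

\subsection{Proof of Theorem \ref{thm:dim} (upper bound) and Theorem \ref{thm:adapt}}

Fix a balanced clustering $\cC$ and treat $\lfloor|\cC|/2\rfloor$ random clusters. Each arm contains at least a third of the clusters. Replacing $Y_i(Z)$ by $Y_i(Z_i\one)$ changes $\widehat\tau_{DIM}$ by at most $\frac3N\sum_i|Z_i-e_i|\le6\cH(\cC)/N$. After the replacement, each arm mean is unbiased with variance at most $3/|\cC|$. Hence
\begin{equation}\label{eq:cluster}
\E|\widehat\tau_{DIM}-\tau|\le2\sqrt{3/|\cC|}+6\cH(\cC)/N .
\end{equation}
For any balanced $\widehat\cC$ chosen from the log, Lemma \ref{lem:cuts} then gives
\[
\E|\widehat\tau_{DIM}-\tau|\lesssim\E\widehat{\mathcal E}(\widehat\cC)+\frac{\E\big(\Xi+\sqrt{M\Xi}\big)}m\lesssim\E\widehat{\mathcal E}(\widehat\cC)+\frac{\sqrt{NM}}m .
\]
For fixed $\cC$, the same lemma and Jensen's inequality give $\E\widehat{\mathcal E}(\cC)\le2\mathcal E(\cC)$. This proves Theorem \ref{thm:adapt}. The plug-in clustering minimizes $\widehat{\mathcal E}$ among balanced $K$-clusterings, so comparing it with $\cC^*$ proves the upper bound in Theorem \ref{thm:dim}.\qed

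\subsection{Proof of Theorem \ref{thm:main} (upper bound)}

If $M<N\log K$, then $\sqrt{\eta M/m}\le\eta+M/m\le\eta+\sqrt{NM\log K}/m$, and the plug-in design suffices. Assume $M\ge N\log K$.

The two halves are independent logs of the market $w/2$, which has the same folded graph as $w$. We apply the lemmas to this market, with $r/2$ in place of $r$. Condition on the first half and put
\[
\phi_t(i,j)=f(\pi^t_{ij})\,\one\{j\in\cC^*(i),\ j\notin\widehat\cC(i)\}.
\]
Each $\pi^t$ has column sums $N/K$. The pairs cut by $\cC^*$ have total weight at most $\eta N$ in $F$. Lemmas \ref{lem:focal} and \ref{lem:online} therefore bound the conditional error by a constant times
\begin{equation}\label{eq:master}
k^{-1/2}+\eta+\big(G+\sqrt{MG}+N\big)/m .
\end{equation}

Let $n$ be the number of updates in Step 2. An update multiplies the total weight by $1+\pi^t_{ij}f(\pi^t_{ij})\le1+\theta$. It multiplies the weight of $\cC^*$ by $1+\phi_t(i,j)\ge2^{\phi_t(i,j)}$. The initial total weight is at most $K^N$, so
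\[
\log2\cdot\sum\phi_t(i,j)\le N\log K+\theta n .
\]
By \eqref{eq:count} and Lemma \ref{lem:cuts}, the conditional mean of $n$ is at most $(r/2)\widetilde\cH(\widehat\cC)\lesssim mh+\Xi$. Since $\theta\le4$, we get $G\lesssim\theta mh+\Xi'$, where $\Xi'=\Xi+N\log K$. With $x=\sqrt{Km/(hM)}$, the bound \eqref{eq:master} is at most a constant times
\[
k^{-1/2}+\sqrt k/x+\eta+h+\big(\Xi'+\sqrt{M\Xi'}\big)/m .
\]
If $x\ge2$, then $k$ is within a factor two of $\min\{K,x\}$, and the first two terms are $\lesssim K^{-1/2}+x^{-1/2}$. If $x<2$, the whole error is at most $6\lesssim x^{-1/2}$. Finally, average over the first half using Jensen's inequality, $\E h\le2\eta$ and $\E\Xi'\lesssim N\log K\le M$.\qed

\subsection{Proof of Theorem \ref{thm:poly} (the polynomial-time design)}

Modify Definition \ref{def:hedge} as follows. Take any fixed balanced $K$-clustering as $\widehat\cC$, set $k=k(1)$, and sample pairs from the whole log. Let $\mathcal P$ be the set of positive semidefinite matrices with nonnegative entries, unit diagonal and column sums at most $N/K$. It contains the matrix $\pi^*_{ij}=\one\{j\in\cC^*(i)\}$. Put $\epsilon=\sqrt{N/m}$ and $\Phi(\pi)=\log\det(I+\pi)$. If $(i_a,j_a)$ is the $a$-th pair cut by $\widehat\cC$, the scores just before it arrives are
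\[
\pi^{(a)}=\arg\max_{\pi\in\mathcal P}\Big\{\frac{\Phi(\pi)}\epsilon+\sum_{a'<a}f_{a'}\pi_{i_{a'}j_{a'}}\Big\},\qquad f_a=f\big(\pi^{(a)}_{i_aj_a}\big).
\]

Hadamard's inequality gives $0\le\Phi\le N$ on $\mathcal P$. With $A=I+\pi$, the second derivative of $-\Phi$ in a symmetric direction $E$ is
\[
\|A^{-1/2}EA^{-1/2}\|_{\mathrm F}^2\ge\frac{E_{ij}^2}{A_{ii}A_{jj}}=\frac{E_{ij}^2}4\qquad\text{for all }i,j .
\]
So $-\Phi/\epsilon$ is $1/(4\epsilon)$-strongly convex in the entrywise maximum norm.

We use the standard bound for following the regularized leader \cite[Theorem 2.11]{ss}: on any $n$ convex $1$-Lipschitz losses, with a $\sigma$-strongly convex regularizer, the regret is at most the range of the regularizer plus $n/\sigma$. It gives
\[
\sum\phi_t(i,j)=\sum_af_a\pi^*_{i_aj_a}\le\sum_af_a\pi^{(a)}_{i_aj_a}+\frac N\epsilon+4\epsilon n\le\theta n+\frac N\epsilon+4\epsilon n .
\]
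By \eqref{eq:count}, $\E n\le m$, so $G\lesssim\theta m+\sqrt{Nm}$. Since $N\le m\le M$ and $\theta\le4$, the bound \eqref{eq:master} is at most a constant times
\[
k^{-1/2}+\sqrt{kM/(Km)}+\eta+(NM^2/m^3)^{1/4}.
\]
The choice $k=k(1)$ gives the claim as in the previous proof.

Exact optimization is unnecessary. In $f_a$, in $\phi_t$ and in the assignment, use nonnegative lower approximations of the entries, accurate to $1/K$. The column sums remain at most $N/K$, and $f_a\pi^{(a)}_{i_aj_a}\le\theta+1/K\le2\theta$. Each program is a strongly concave log-determinant maximization under semidefinite constraints, so this accuracy takes polynomial time.\qed

\section{Proofs of the lower bounds}

\subsection{Useful lemmas}

All our examples are random \emph{grouped markets}. Each buyer has a private seller of weight $r$. Every other seller is \emph{shared}: it is attached to a group $g$ of buyers and has a rate $x$, meaning weight $x/|g|$ to each member. Let $W_g$ be the total rate attached to $g$. Put $B_{ig}=\one\{i\in g\}W_g/(|g|w_{i\cdot})$ and $B_i=\sum_gB_{ig}=1-r/w_{i\cdot}$. With $\bar z_g$ the mean of $z$ on $g$,
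\[
e_i(z)=(1-B_i)z_i+\sum_gB_{ig}\bar z_g .
\]
All groups lie in a fixed set of \emph{active} buyers, which is $[N]$ unless stated otherwise. We write $\bar z$ for the mean of $z$ on this set.

Shared sellers receive distinct uniformly random labels among the $M-N\ge M/2$ available. The log then carries no information about the market beyond the unordered list of their nonzero columns, which we call \emph{baskets}. We regard a procedure as a randomized function of the baskets and outcomes, extended arbitrarily to lists that are too long. A market with too many sellers counts as lying outside $\cW$.

The first lemma hides the sign of the interference in unknown group baselines.

\begin{lemma}[Reduction to the spread of group means]\label{lem:test}
Consider a random grouped market, together with numbers $\sigma_g>0$ drawn jointly with it. Suppose that
\begin{enumerate}
\item[(a)] with probability at least $0.9$, we have $w\in\cW$ and $\frac1N\sum_iB_i\ge\rho_0$;
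\item[(b)] $\E\frac1N\sum_i\sum_gB_{ig}^2\sigma_g^2\le V$;
\item[(c)] every design satisfies $\E\sum_g(\bar Z_g-\bar Z)^2/\sigma_g^2\le1$.
\end{enumerate}
Then $R\gtrsim\rho_0/\sqrt{1+V}$.
\end{lemma}

\begin{proof}
Given the market, draw independently a fair sign $\varepsilon$ and variables $\xi_0\sim\mathcal N(0,100)$ and $\xi_g\sim\mathcal N(0,100\sigma_g^2)$. With $\gamma=(2000(1+V))^{-1/2}$, set
\[
Y_i(z)=\gamma\sum_gB_{ig}(\xi_0+\xi_g+\varepsilon\bar z_g).
\]
This is the linear model with $\gamma_i=\varepsilon\gamma$ and $\beta_i=-\varepsilon\gamma(1-B_i)$, and $\tau=2\varepsilon\gamma\frac1N\sum_iB_i$. By (b), $\E\frac1N\sum_iY_i(\pm\one)^2\le\gamma^2(101+100V)$. So the outcomes are admissible with probability at least $0.89$.

After $Z$ is drawn, reveal the market with its groups, $\xi_0+\varepsilon\bar Z$, and every $\xi_g+\varepsilon(\bar Z_g-\bar Z)$. These determine the observed outcomes. By (c), the Kullback--Leibler divergence between the laws of all the data under $\varepsilon=1$ and $\varepsilon=-1$ is at most $0.02+0.02$. Pinsker's inequality gives $\P(\varepsilon\widehat\tau\le0)\ge0.42$. So with probability at least $0.21$, we have $w\in\cW$, admissible outcomes and $|\widehat\tau-\tau|\ge2\gamma\rho_0$.
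\end{proof}

The second lemma builds two populations of sellers with very different total weights, but nearly the same baskets of size two or more.

\begin{lemma}[Moment matching]\label{lem:moments}
Let $\ell\ge2$ be an integer and $0<\lambda<1/(12\ell)$. There are finite measures $\nu_0,\nu'$ on $[1/(12\ell),\ell/12]$ such that
\[
\int x^2\,d(\nu_0+\nu')\le9\lambda^2,\qquad\int x\,d(\nu_0+\nu')\le108\,\ell\lambda^2,\qquad\int d(\nu_0+\nu')\le1296\,\ell^2\lambda^2,
\]
and such that $\nu_1=\delta_\lambda+\nu'$ satisfies
\[
\sum_{a\ge2}\Big|\int\frac{e^{-x}x^a}{a!}\,d(\nu_1-\nu_0)\Big|\le40\lambda^22^{-\ell}.
\]
\end{lemma}

\begin{proof}
Rescale the Chebyshev polynomial of degree $\ell$ to the stated interval, and call it $T$. Let $x_0,\dots,x_\ell$ be its extremal points and $P_0,\dots,P_\ell$ the Lagrange basis at these points. Both $T(x_u)=\pm1$ and $P_u(\lambda)$ alternate in sign with $u$, so
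\[
\sum_u|P_u(\lambda)|=|T(\lambda)|\le|T(0)|\le\Big(\frac{\ell+1}{\ell-1}\Big)^\ell\le9 .
\]
Let $\nu_0$ and $\nu'$ be the positive and negative parts of $\sum_uP_u(\lambda)(\lambda/x_u)^2\delta_{x_u}$. The first three bounds follow.

By interpolation, $\nu_1$ and $\nu_0$ have the same moments of orders $2,\dots,\ell+2$. Expanding $e^{-x}$, the last sum in the statement is at most
\[
\sum_{u>\ell+2}\frac{2^u}{u!}\int x^u\,d(\nu_1+\nu_0)\le40\lambda^2\sum_{u>\ell}\frac{(\ell/6)^u}{u!}\le40\lambda^2\sum_{u>\ell}(e/6)^u\le40\lambda^22^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds (the first three terms)}

It suffices to prove each term separately, capped at one. Since $R_{DIM}\ge R$, the bounds in this subsection apply to both theorems. Put $n=N/K$.

\textbf{The term $K^{-1/2}$.} Take the clusters of a fixed balanced $K$-clustering as groups, each with one seller of rate $rn/\sqrt K$. Then $K^{-1/2}/2\le B_i\le K^{-1/2}$. Apply Lemma \ref{lem:test} with $\sigma_g^2=K$ and $V=1$. From now on we may assume that $K$ exceeds any fixed constant.

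\textbf{The term $\eta$.} Take one group $[N]$, with one seller of rate $\eta m$. Then $B_i=\eta/(1+\eta)$, every clustering has $\cH\le\eta N$, and $\bar Z_g=\bar Z$. Apply Lemma \ref{lem:test} with $\sigma_g=V=1$.

These two arguments remain valid if $w$ is revealed in advance. Together with \eqref{eq:cluster}, they give the rate $K^{-1/2}+\eta$ for a known graph.

\textbf{The term $\sqrt{NM}/m$.} Take as groups the clusters of a uniformly random labeled balanced $K$-clustering. Attach to each an independent $\Poi(A)$ number of sellers of rate $\lambda$, where
\[
A=\frac M{200K}\ge\frac K{100},\qquad\lambda=\min\Big\{\sqrt{\frac NM},\frac mM\Big\},\qquad\rho=\frac{KA\lambda}m=\frac1{200}\min\Big\{\frac{\sqrt{NM}}m,1\Big\}.
\]
The planted clustering has $\cH=0$. There are more than $M/2$ shared sellers with probability at most $0.01$. With probability at least $1-8/A$, at least half the groups have $A/2$ or more sellers, and their members have $B_i\ge\rho/3$. So (a) holds with $\rho_0=\rho/6$. If the $\sigma_g$ equal a constant, (b) holds with $V\lesssim1$. It remains to show that $\E\sum_g(\bar Z_g-\bar Z)^2\lesssim1$.

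Join two buyers if they share a basket, and let $\mathcal K(i)$ be the connected component of $i$. The number of baskets containing a given buyer is Poisson with mean at most $A\lambda/n$. Each contains a Poisson number of transactions by other buyers, with mean at most $\lambda\le1$. So the exploration of $\mathcal K(i)$ is dominated by a branching process whose offspring number $\chi$ satisfies
\[
\log\E e^{\chi}=\frac{A\lambda}n\big(e^{\lambda(e-1)}-1\big)\le\frac{5A\lambda^2}n\le\frac12 .
\]
Hence $\P(|\mathcal K(i)|>t)\le\P(\chi_1+\dots+\chi_t\ge t)\le e^{-t/2}$, and $\E|\mathcal K(i)|^4\lesssim1$.

Let $\Gamma_g(t)$ be the number of buyers of group $g$ in components of size $t$. Its law depends neither on $g$ nor on the planted clustering. Given the clustering, the baskets of $g$ form a Poisson process. The Poincar\'e inequality \cite[Theorem 18.7]{lp} bounds the variance of a function of a Poisson process by the integral, against the intensity, of the expected squared change caused by adding one point.

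Adding a basket of size one changes no component. Adding a basket of size $a\ge2$ produces a component of some size $S$, with $\E S^4\lesssim a^4$. It changes $\Gamma_g(t)$ only for $t\le S$, and by at most $2S$ in total. Therefore
\begin{equation}\label{eq:poincare}
\sum_tt^2\Var\Gamma_g(t)\lesssim A\sum_{a\ge2}a^4\frac{\lambda^a}{a!}\lesssim A\lambda^2\le n .
\end{equation}

All balanced clusterings that split no component give the baskets the same likelihood. So, given the baskets, $Z$ and all the numbers $\Gamma_g(t)$, the components of each size are allocated uniformly to the groups with the prescribed counts, independently across sizes. Let $\zeta_t\in[-1,1]$ be the mean of $Z$ over all buyers in components of size $t$. Then $n\bar Z_g$ has conditional mean $\sum_t\zeta_t\Gamma_g(t)$ and conditional variance at most $\sum_tt\Gamma_g(t)=\sum_{i\in g}|\mathcal K(i)|$.

A sum of squares is smallest when centered at its mean, so
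\[
n^2\,\E\sum_g(\bar Z_g-\bar Z)^2\le\sum_g\E\Big(n\bar Z_g-\sum_t\zeta_t\E\Gamma_g(t)\Big)^2\le\sum_i\E|\mathcal K(i)|+\sum_g\E\Big(\sum_t|\Gamma_g(t)-\E\Gamma_g(t)|\Big)^2 .
\]
By Cauchy--Schwarz with weights $t^{-2}$ and \eqref{eq:poincare}, the right side is $\lesssim N$. Since $N/n^2=K^2/N\le1$, condition (c) holds with constant $\sigma_g$. Thus $R\gtrsim\rho$.

\subsection{Proof of the lower bounds (the last terms)}

\textbf{A market with decoys.} Let $K/2\le p\le K$. Take $p^2$ disjoint cells of $N/K^2$ buyers each. These buyers are active, and there are at least $N/4$ of them. Take $J\le K$ \emph{directions}. Each is a partition of the cells into $p$ \emph{lines} of $p$ cells, such that lines of different directions share exactly one cell. The lines are the groups.

For a direction $d$, let $Q_d(z)=\frac1p\sum_{g\in d}(\bar z_g-\bar z)^2$. Mean-zero functions that are constant on the lines of different directions are orthogonal. Bessel's inequality therefore gives
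\begin{equation}\label{eq:bessel}
\sum_dQ_d(z)\le1-\bar z^2 .
\end{equation}
For $0<\eta\le\rho\le1$, put
\[
A=\frac M{200p},\qquad\lambda=\frac{200\rho m}M,\qquad\ell=\lceil\log_2(4000mK)\rceil\lesssim\log m ,
\]
so that $pA\lambda=\rho m$. Assume that
\begin{equation}\label{eq:budget}
J\ell\lambda\rho\le10^{-5}\eta .
\end{equation}
In particular $J\ell\lambda\le10^{-5}$, so Lemma \ref{lem:moments} applies.

Choose a \emph{true} direction $\omega$ uniformly, and call the others decoys. Independently for each line, attach sellers whose rates form a Poisson process, with intensity $A\nu_1$ on true lines and $A\nu_0$ on decoy lines. This market has three properties.

\emph{(i) It lies in $\cW$ with probability at least $0.97$.} The expected number of shared sellers is at most $pA(1+1296J\ell^2\lambda^2)\le M/100$. Place the true lines in separate clusters, and fill all $K$ clusters with inactive buyers. Only decoy sellers cross clusters, so $\cH\le\sum_{g\text{ decoy}}W_g/r$. The mean of this sum is at most $108J\ell\lambda\rho N\le\eta N/100$. Now apply Markov's inequality twice.

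\emph{(ii) The true lines carry weight of order $\rho$.} Let $U_g=W_g/(A\lambda)$. Then
\[
\frac{W_g}{|g|r}=\frac{K^2}{p^2}\rho U_g\in[\rho U_g,4\rho U_g],\qquad\Var U_g\le\frac{10}A .
\]
Moreover $\E U_g\in[1,2]$ on true lines, and $\E U_g\le108\ell\lambda\le1/J$ on decoy lines.

\emph{(iii) The log hides $\omega$.} Given $\omega$, the baskets form a Poisson process. A basket of size $a$ from line $g$ consists of $a$ independent uniform members of $g$. The intensity of baskets of size one is uniform over active buyers and does not depend on $\omega$. For larger baskets, replacing $\nu_1$ by $\nu_0$ changes the intensity by total mass at most $40pA\lambda^22^{-\ell}\le1/(100K)$, and removes the dependence on $\omega$. Two Poisson processes can be coupled to differ with probability at most this mass. So, for every design, the law of $(\omega,Z)$ is within total variation distance $1/(100K)$ of a law under which $\omega$ is uniform and independent of $Z$.

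\medskip
\textbf{The last term of Theorem \ref{thm:main}.} Set
\[
\rho=\frac1{100}\min\Big\{1,\Big(\frac{\eta M}{mK\ell}\Big)^{1/4}\Big\}.
\]
We may assume $\rho\ge\max\{\eta,K^{-1/2}\}$, since otherwise $R\gtrsim\rho$ is already proved. Take a prime $p\in[K/2,K]$, and take $J=\lceil\rho^2p\rceil\le p$ parallel classes of lines in the plane $\mathbb F_p^2$. Since $\rho^2p\ge1/2$, we have $J\le2\rho^2K$. Therefore
\[
J\ell\lambda\rho\le\frac{400\rho^4K\ell m}M\le10^{-5}\eta,\qquad\frac{J^2}A\le\frac{800\rho^4K^3}M\le\frac{K^2}m\le1 .
\]

Put $\sigma_g^2=4p/J$ on true lines and $\sigma_g^2=2p$ on decoy lines. We check the conditions of Lemma \ref{lem:test}.

By (ii), with probability at least $1-80/A$, at least half the true lines have $U_g\ge1/2$. Their members have $B_i\ge\rho/3$. With (i), this gives (a) for $\rho_0=\rho/24$.

Each active buyer lies on one true line and $J-1$ decoy lines. So (ii) gives (b) with
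\[
V\lesssim\rho^2\Big(\frac pJ+Jp\Big(\frac1{J^2}+\frac1A\Big)\Big)=\frac{\rho^2p}J\Big(2+\frac{J^2}A\Big)\le3 .
\]

By (iii) and \eqref{eq:bessel}, $\E Q_\omega(Z)\le2/J$, so the true lines contribute at most $1/2$ to (c). By \eqref{eq:bessel}, so do the decoy lines. Hence $R\gtrsim\rho$, which completes the proof of Theorem \ref{thm:main}.\qed

\medskip
\textbf{The last term of Theorem \ref{thm:dim}.} Set $\rho=10^{-4}\min\{1,\sqrt{\eta M/(m\ell)}\}$. We may assume $\rho\ge\eta>0$. We may also assume that $M/N$ exceeds any fixed constant, since otherwise $\sqrt{\eta M/m}\le\eta+M/m\lesssim\eta+\sqrt{NM}/m$.

Take $p=K$ and $J=2$, with the rows and the columns of a square as the two directions. Then \eqref{eq:budget} holds. By (ii) and Chebyshev's inequality, with probability at least $1-60K/A\ge0.99$, all lines have $U_g\le3$ and all true lines have $U_g\ge1/2$. On this event $w_{i\cdot}\le2r$, so $B_{ig(i)}\ge\rho/4$ for the true line $g(i)$ through each buyer $i$.

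Take $Y_i(z)=e_i(z)-z_i$. These outcomes are linear and admissible, and $\tau=0$. They are nonpositive in the treated arm and nonnegative in the control arm, with $|Y_i|\ge B_{ig(i)}|Z_i-\bar Z_{g(i)}|$. Writing $N_T$ and $N_C$ for the sizes of the arms,
\[
|\widehat\tau_{DIM}|\ge\frac\rho4\Big(\frac1{N_T}\sum_{Z_i=1}(1-\bar Z_{g(i)})+\frac1{N_C}\sum_{Z_i=-1}(1+\bar Z_{g(i)})\Big)=\frac\rho2\Big(1-\frac{Q_\omega(Z)}{1-\bar Z^2}\Big).
\]
The equality holds because a difference in means is twice the least-squares slope on $Z$.

By \eqref{eq:bessel}, one of the two directions has $Q_d(Z)\le(1-\bar Z^2)/2$. By (iii), the true direction has this property with probability at least $0.49$. So with probability at least $0.45$, we have $w\in\cW$ and $|\widehat\tau_{DIM}-\tau|\ge\rho/4$. Hence $R_{DIM}\gtrsim\rho$, which completes the proof of Theorem \ref{thm:dim}.\qed

\end{document}
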